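# On the Number of Wavelet Scales Needed to Identify a Latent Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** A sum of $K$ first-order autoregressions with positive coefficients has $2K$ parameters, and its autocovariances at any $2K$ lags determine them. We ask what this number becomes for the Haar wavelet (or Allan) variance, on which the Generalized Method of Wavelet Moments is based. The answer depends on the spacing of the scales. With at most two scales per octave, as many scales as parameters suffice, even when white noise, quantization noise, a drift and a random walk are added. For geometric grids this threshold is exact. Up to $O(\log K)$, a grid with three scales per octave needs $3K$ scales, while a grid with four or more, or the grid of all integers, needs $4K$. No grid needs more than $4K+5$. The lower bounds come from a construction which, for any finite set of scales, gives two short sums of autoregressions with exactly the same wavelet variance on that set.

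## 1. Introduction

An estimator that matches moments can only recover what these moments determine. The Generalized Method of Wavelet Moments (GMWM) estimator of Guerrier et al. (2013) is

$$\hat{\boldsymbol\theta}=\operatorname*{argmin}_{\boldsymbol\theta\in\boldsymbol\Theta}\ (\hat{\boldsymbol\nu}-\boldsymbol\nu(\boldsymbol\theta))^T\boldsymbol\Omega\,(\hat{\boldsymbol\nu}-\boldsymbol\nu(\boldsymbol\theta)),$$

where $\hat{\boldsymbol\nu}$ and $\boldsymbol\nu(\boldsymbol\theta)$ contain the estimated and model-implied Haar Wavelet Variance (WV) at $J$ scales, and $\boldsymbol\Omega$ is positive definite. Every parameter value is identified precisely when $\boldsymbol\theta\mapsto\boldsymbol\nu(\boldsymbol\theta)$ is injective.

Guerrier and Molinari (2016) studied this condition for *latent* models, that is, sums of unobserved independent processes. For general sums of first-order autoregressive (AR(1)) processes, they obtained it by assuming that the WV determines the spectral density. Xu et al. (2019) make the same assumption in the multivariate setting. Guerrier et al. (2020) prove injectivity for a five-parameter model without autoregressive terms, while Guerrier et al. (2022) keep it as a condition and examine particular models. The known obstacle is due to Greenhall (1998), who showed that two continuous-time spectra with a suitable log-periodic difference have the same Allan variance. Guerrier and Molinari observed that finite sums of AR(1) processes do not differ in this way.

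These works on the GMWM use dyadic scales. However, the Haar WV is defined at every integer scale, and the Allan variance is often computed on much finer grids (see Riley, 2008). Schlossberger and Howe (2019) compare grids through the near-independence of the resulting values and argue for powers of two. To our knowledge, the identification question has not been asked: *how many scales of a given grid are needed to determine a latent model?*

We show that counting parameters gives the right answer up to two scales per octave, and that on finer geometric grids it is wrong by a factor that can reach two. The cause is Greenhall's ambiguity. Although it requires infinitely many AR(1) components, it can be truncated and then repaired so as to hold exactly on a prescribed finite set of scales.

The paper is organized as follows. Section 2 gives sufficient conditions for injectivity and the main result on its failure. Section 3 deduces the number of scales required by the usual grids, discusses the consistency of the GMWM and considers negative autoregressive coefficients. Section 4 concludes, and the proofs are collected in Appendix A.

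## 2. Injection of the Wavelet Variance

We consider the following basic processes.

(P1) *White noise* with variance $\sigma^2\ge0$.

(P2) *Quantization noise* with autocovariances $2Q^2,-Q^2,0,0,\dots$, where $Q^2\ge0$.

(P3) *Drift* $\omega t$ with $\omega\ge0$.

(P4) *Random walk* with innovation variance $\gamma^2\ge0$.

(P5) *Stationary AR(1)* with coefficient $\rho$ and innovation variance $\upsilon^2>0$.

The following conditions hold throughout, except that (C2) is relaxed in Section 3.2.

**(C1)** The components are independent and, apart from the drift, have mean zero.

**(C2)** The autoregressive coefficients are distinct and lie in $(0,1)$.

For an order $K$, we study two classes of latent models.

**Model A** A sum of at most $K$ processes (P5), with up to $2K$ parameters.

**Model B** Model A plus (P1) to (P4), with up to $2K+4$ parameters.

For a positive integer $n$, the WV at scale $n$ is

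$$\nu(n)=\frac1{4n^2}\,\mathbb E\Big[\Big(\sum_{t=n+1}^{2n}X_t-\sum_{t=1}^{n}X_t\Big)^2\Big].$$

The filter has length $2n$, so the dyadic grid is $n=1,2,4,\dots$ The standard expressions for (P1) to (P5) (see e.g. Zhang, 2008) can be written together as

$$4n^2\nu(n)=4V_{\boldsymbol\theta}(n)-V_{\boldsymbol\theta}(2n),\tag{2.1}$$

where

$$V_{\boldsymbol\theta}(\tau)=2Q^2+\sigma^2\tau+\frac{\gamma^2}{6}(\tau-\tau^3)-\frac{\omega^2}{12}\tau^4+\sum_i a_i\Big(\rho_i^{\tau}-1+\frac{1-\rho_i^2}{2\rho_i}\tau\Big)\tag{2.2}$$

and $a_i=2\rho_i\upsilon_i^2/[(1-\rho_i)^2(1-\rho_i^2)]$. For a stationary model, $V_{\boldsymbol\theta}(n)$ is the variance of $X_1+\dots+X_n$ and (2.1) is the parallelogram identity.

We say that a set of scales $S=\{n_1<\dots<n_J\}$ *identifies* a model if any two members with the same WV on $S$ have the same parameters, including the same number of AR(1) components. If $S$ identifies Model B, it also identifies Model A. We therefore state the positive result for Model B and the negative one for Model A.

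**Theorem 2.1.** *The set $S$ identifies Model B of order $K$ in each of the following cases:*

*(i) $S$ contains $2K+4$ scales $n'_1<\dots<n'_{2K+4}$ with $n'_{j+2}\ge2n'_j$ for all $j$;*

*(ii) $J\ge4K+5$.*

*In both cases, the Jacobian of $\boldsymbol\nu(\boldsymbol\theta)$ has full column rank when $\omega>0$.*

The proof is in Appendix A.1. The spacing condition in (i) says that no octave $[t,2t)$ contains more than two of the selected scales. The number $2K+4$ cannot be lowered, since an open subset of $\mathbb R^{2K+4}$ has no continuous injection into a space of smaller dimension. For example, the scales $1,2,3,4,6,8,12,16,24,32$ identify the ten parameters of Model B of order three, whereas a dyadic grid must reach at least $512$.

The bound in (ii) treats the terms $\rho_i^n$ and $\rho_i^{2n}$ of (2.1) as unrelated, and so appears to waste a factor of two. Our main result shows that it does not. Define

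$$H(S)=\max_{1\le j\le J}\Big\{\log_2\frac{n_j}{n_1}+\frac{J-j+1}{4}\Big\}.$$

For a geometric grid, this is essentially the larger of $J/4$ and the number of octaves covered.

**Theorem 2.2.** *There is an absolute constant $C_0$ such that no finite set of scales $S$ identifies Model A of order $K$ when*

$$K\ge H(S)+2\log_2\big(H(S)+2\big)+C_0 .$$

The proof is in Appendix A.2, and its idea is as follows. Flicker noise is classically approximated by first-order processes with geometrically spaced time constants (see e.g. Barnes and Jarvis, 1971). If the decay rates $-\log\rho_i$ form a chain with ratio 2, the contributions to the WV telescope. Two interleaved chains then have the same WV up to boundary terms, which is a truncated form of Greenhall's ambiguity. We cancel the boundary terms on $S$ by adjusting the weights and rates, which provides four parameters per octave. The main difficulty is to keep these adjustments small uniformly in $S$, although the interpolation problem can be arbitrarily ill-conditioned.

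**Remark 2.1.** *The failure is not caused by nearly equal decay rates. Apart from two very fast components, the rates of the two constructed models lie alternately along a geometric progression with ratio $\sqrt2$, with relative error at most $1/16$. Adding the same components to both models gives examples with exactly $K$ autoregressions and with any of (P1) to (P4) present.*

## 3. Consistency of GMWM Estimators on Different Grids

### 3.1. Geometric and Complete Grids

For a real $m>0$, the geometric grid with $m$ scales per octave is $n_j=\lfloor s\,2^{j/m}\rfloor$, $j\ge1$. We take $s(2^{1/m}-1)\ge1$, so that the scales are positive and distinct. The complete grid is $n_j=j$. For either grid, let $J(K)$ be the smallest $J$ such that $\{n_1,\dots,n_J\}$ identifies Model B of order $K$.

**Corollary 3.1.** *There is an absolute constant $C$ such that the following bounds hold for all $K\ge2$.*

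| Grid | Lower bound on $J(K)$ | Upper bound on $J(K)$ |
|---|---|---|
| $m\le2$ | $2K+4$ | $2K+4$ |
| $2<m\le3$ | $mK-C\log K$ | $3K+5$ |
| $3<m<4$ | $mK-C\log K$ | $4K+5$ |
| $m\ge4$, or complete | $4K-C\log K$ | $4K+5$ |

*The last three rows also hold for Model A. In particular, on a geometric grid, as many scales as parameters suffice for every $K$ if and only if the ratio $2^{1/m}$ is at least $\sqrt2$.*

The proof is in Appendix A.3. The corollary can also be read for a fixed range of $R$ octaves. With $m=1,2,3,4,5,6,\dots$, the largest identifiable order is respectively

$$\frac R2,\quad R,\quad R,\quad R,\quad \frac{5R}4,\quad \frac{6R}4,\ \dots$$

up to logarithmic terms. A second scale per octave thus doubles the identifiable order. The third and fourth add nothing to leading order, and gains resume with the fifth.

To draw the consequence for estimation, fix the number of AR(1) components, order their coefficients, and assume the following.

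**(C3)** $\boldsymbol\Theta$ is compact and contains the true value $\boldsymbol\theta_0$, and $\hat{\boldsymbol\nu}\xrightarrow{\mathcal P}\boldsymbol\nu(\boldsymbol\theta_0)$.

**Corollary 3.2.** *Under (C3) and either condition of Theorem 2.1, $\hat{\boldsymbol\theta}\xrightarrow{\mathcal P}\boldsymbol\theta_0$.*

Indeed, the objective converges uniformly in probability on a compact set to a continuous function whose only minimizer is $\boldsymbol\theta_0$. These are the hypotheses of the consistency theorem of Newey and McFadden (1994, Theorem 2.1). In the setting of Theorem 2.2, on the other hand, there are true values at which the limiting objective has a second global minimizer, whatever the choice of $\boldsymbol\Omega$.

### 3.2. Negative Autoregressive Coefficients

Guerrier and Molinari (2016) also allow negative coefficients. Formulas (2.1) and (2.2) remain valid at the integers, with $a_i$ having the sign of $\rho_i$. The parity of the scales now matters.

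**Proposition 3.1.** *Replace $(0,1)$ by $(-1,1)\setminus\{0\}$ in (C2).*

*(i) A set containing $4K+5$ even and $4K+5$ odd scales identifies Model B of order $K$.*

*(ii) A set, possibly infinite, with at most $q$ odd scales or at most $q$ even scales does not identify Model A of order $4(q+3)$.*

*Hence a set identifies these models for all $K$ if and only if it contains infinitely many scales of each parity.*

The proof is in Appendix A.4.

**Remark 3.1.** *The dyadic grid has only one odd scale, and it already fails at order two. Take white noise and two AR(1) processes with $(\rho_1,a_1)=(\rho,a)$ and $(\rho_2,a_2)=(-\rho,-a)$. For every dyadic $n$,*

$$4n^2\nu(n)=2n\Big(\sigma^2+a\,\frac{1-\rho^2}{\rho}\Big)+8a\rho\,\mathbf 1_{\{n=1\}}.$$

*Three parameters enter through only two quantities. Condition (C9) of Guerrier and Molinari (2016), that the WV determines the spectral density, therefore does not hold on their full parameter space.*

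## 4. Conclusion

The number of scales needed to identify a sum of $K$ positively correlated AR(1) processes is asymptotically $2K$ with at most two scales per octave, $3K$ with three, and $4K$ with four or more. Half-octave spacing is the finest geometric spacing on which counting parameters is always valid.

Some questions remain. For non-integer $m$ between 2 and 4, we have only bounded the leading constant between $m$ and $\lceil m\rceil$. We do not know whether the logarithmic term in Theorem 2.2 is necessary. That theorem concerns injectivity on the whole parameter space and its constant is not optimized, so it makes no claim about typical parameter values or small $K$.

## Appendix A: Proofs

Write $D=d/d\tau$. We use the following classical consequence of Rolle's theorem (Pólya and Szegő, 1976, Part V). If $\lambda_1,\dots,\lambda_N$ are real, not necessarily distinct, then a nonzero solution of $\prod_{i=1}^N(D+\lambda_i)u=0$ has at most $N-1$ real zeros.

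### A.1. Proof of Theorem 2.1

Let $\mathcal V_N$ be the set of functions

$$V(\tau)=c_0+c_1\tau+c_3\tau^3+c_4\tau^4+u(\tau),$$

where $u$ solves such an equation of order $N$ with all $\lambda_i>0$.

**Lemma A.1.** *Let $V\in\mathcal V_N$ be nonzero and let $M(\tau)=V(\tau)/\tau^2$. Then $M'$ has at most $N+3$ zeros in $(0,\infty)$, and $V$ has at most $N+4$.*

*Proof.* We have $\tau^3M'=\tau V'-2V$ and hence $(\tau^3M')''=\tau V'''$. The function $V'''$ is annihilated by $D^2\prod_i(D+\lambda_i)$. If it is nonzero, it has at most $N+1$ zeros, and Rolle's theorem gives the bound for $M'$. Otherwise $V=c_0+c_1\tau$, and $\tau^3M'=-2c_0-c_1\tau$ has at most one zero. One more use of Rolle's theorem gives the bound for $V$. □

**Lemma A.2.** *Let $M$ be continuously differentiable on $(0,\infty)$, with $M'$ having finitely many zeros. Suppose that $n_1<\dots<n_J$ satisfy $n_{j+2}\ge2n_j$ and that $M(n_j)=M(2n_j)$ for all $j$. Then $M'$ changes sign at least $J$ times in the union of the intervals $I_j=(n_j,2n_j)$.*

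*Proof.* We have $\int_{I_j}M'=0$, which settles $J=1$. We proceed by induction, noting that only consecutive intervals can meet.

If some $I_j\cap I_{j+1}$ contains no sign change, apply the induction hypothesis to $I_1,\dots,I_j$ and to $I_{j+1},\dots,I_J$. No point is counted twice, so the claim follows.

Otherwise the union is an interval, and each of the $J-1$ disjoint overlaps contains a sign change. Suppose that there are only $J-1$ sign changes in the union. Let $I_j^*$ be the part of $I_j$ lying in no other interval. Then $(-1)^jM'$ has the same sign almost everywhere on all the $I_j^*$. The overlaps cancel in the alternating sum, so

$$0=\sum_j(-1)^j\int_{I_j}M'=\pm\sum_j\int_{I_j^*}|M'|.$$

This is impossible, because $I_1^*=(n_1,n_2]$ has positive length. □

Suppose now that two different members of Model B have the same WV on $S$, and let $V$ be the difference of their functions (2.2). Then $V\in\mathcal V_{2K}$. Moreover $V\ne0$, since the exponential terms of (2.2) determine the AR(1) parameters and the polynomial part then determines the others. By (2.1),

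$$4V(n)=V(2n)\qquad(n\in S).$$

In case (i), this reads $M(n)=M(2n)$. By Lemma A.2, $M'$ has at least $2K+4$ zeros, contradicting Lemma A.1.

In case (ii), consider $4V(\tau)-V(2\tau)\in\mathcal V_{4K}$. This function is nonzero: the coefficient of $\tau^r$ is multiplied by $4-2^r\ne0$ for $r=0,1,3,4$, and the terms of $u$ with the smallest rate are multiplied by 4. It therefore has at most $4K+4$ positive zeros, again a contradiction.

Finally, when $\omega>0$, any nontrivial linear combination of the partial derivatives of $V_{\boldsymbol\theta}$ is a nonzero element of $\mathcal V_{2K}$, each rate now being repeated twice. The same two arguments show that the Jacobian has trivial kernel. □

### A.2. Proof of Theorem 2.2

We first prove an interpolation estimate which requires no separation between the points or between the rates. Given $\lambda_1,\dots,\lambda_J>0$ and a smooth function $u$, write

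$$u_k=\prod_{l=k+1}^{J}\Big(1+\frac D{\lambda_l}\Big)u\quad(0\le k\le J),$$

so that $u_J=u$ and $u_k'=\lambda_k(u_{k-1}-u_k)$.

**Lemma A.3.** *Let $\tau_1>\dots>\tau_J>0$ satisfy $\lambda_k\tau_k\le1/3$ for all $k$, and let $h$ be smooth. There is a unique $f$ such that $f_0\equiv0$ and $f(\tau_k)=h(\tau_k)$ for all $k$. It satisfies*

$$|f_k(0)|\le2\sum_{l=1}^k2^{l-k}\max_{[\tau_J,\tau_l]}|h_l| .$$

*The numbers $f_k(0)$ depend continuously on the $\lambda_l$ and the $h(\tau_l)$.*

*Proof.* Let $f$ be any such interpolant. By Rolle's theorem applied to $e^{\lambda_k\tau}(f-h)_k$, a zero of $(f-h)_{k-1}$ lies between any two zeros of $(f-h)_k$. Starting from $z_{J,l}=\tau_l$, we obtain zeros $z_{k,1}>\dots>z_{k,k}$ of $(f-h)_k$ with $z_{k,l+1}<z_{k-1,l}<z_{k,l}$. The points $z_k=z_{k,k}$ thus decrease with $k$ and satisfy $\tau_J\le z_k\le\tau_k$.

For $0\le\tau\le z_k$, integrating $(e^{\lambda_k\tau}f_k)'=\lambda_ke^{\lambda_k\tau}f_{k-1}$ gives

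$$f_k(\tau)=e^{\lambda_k(z_k-\tau)}h_k(z_k)-\int_\tau^{z_k}\lambda_ke^{\lambda_k(t-\tau)}f_{k-1}(t)\,dt .$$

Put $F_k=\max_{[0,z_k]}|f_k|$ and $F_0=0$. Then

$$F_k\le e^{1/3}|h_k(z_k)|+(e^{1/3}-1)F_{k-1}\le2|h_k(z_k)|+\tfrac12F_{k-1},$$

which proves the bound.

The solutions of $f_0\equiv0$ are parametrized by the initial values $(f_k(0))_{k=1}^J$ of the system $f_k'=\lambda_k(f_{k-1}-f_k)$. The linear map from these values to $(f(\tau_k))_{k=1}^J$ depends continuously on the rates. It is injective by the bound with $h=0$, and hence invertible. This gives existence, uniqueness and continuity. □

Let $E_\zeta(\tau)=\zeta^{-2}e^{-\zeta\tau}$ and

$$g_\mu(\tau)=E_\mu(\tau)-E_{2\mu}(\tau)+\mu^{-2}\Big(\frac\tau2\sinh\mu-\frac34\Big).$$

By (2.1), an AR(1) process with $\rho=e^{-\mu}$ has $n^2\nu(n)=w\,g_\mu(n)$, where $w=a\mu^2$ can be any positive number. It is therefore enough to find a nontrivial combination of the $g_\mu$ that vanishes on $S$ and has at most $K$ coefficients of each sign.

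We may assume that $J$ is even, since adding the scale $n_J+1$ increases $H=H(S)$ by at most one. Put

$$\tau_k=n_{J+1-k},\qquad \ell_i=\frac{2^{\,i/2-H-2}}{n_1}\quad(i\in\mathbb Z).$$

The definition of $H$ gives

$$J\le4H,\qquad \tau_k\le\frac{2^{-k/4}}{4\ell_0}.\tag{A.1}$$

We shall choose, in this order, integers $b\ge1$ and $L\ge H+1$ and a large number $\kappa$. The letter $C$ denotes absolute constants, which in particular do not depend on $S$, $b$, $L$ or $\kappa$.

*Step 1: two perturbed chains.* Let

$$\mathcal B=\Big\{(x,y)\in\mathbb R^{J/2}\times\mathbb R^{J/2}:\ \sum_i(|x_i|+|y_i|)\le\tfrac1{16}\Big\},$$

and set $x_i=y_i=0$ for $i>J/2$. Given $(x,y)\in\mathcal B$, define

$$w_i=(-1)^i,\quad\mu_i=\ell_i\qquad(i\le0),$$

$$w_i=w_{i-2}+x_i,\quad\mu_i=2\mu_{i-2}+y_i\ell_i\qquad(i\ge1).$$

Then $|w_i-(-1)^i|\le1/16$ and $|\mu_i/\ell_i-1|\le1/16$. In particular, the $\mu_i$ are distinct. For $1\le i\le J/2$, put

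$$\lambda_{2i-1}=2\mu_{i-2},\qquad\lambda_{2i}=\mu_i .$$

Both numbers are within $\ell_i/16$ of $\ell_i$. Hence, using (A.1),

$$\frac{15}{16}\le\frac{\lambda_k}{2^{k/4}\ell_0}\le\frac{17}{16}\,2^{1/4},\qquad\lambda_k\tau_k\le\frac13.\tag{A.2}$$

Let $\Delta_i$ be the divided difference of $\zeta\mapsto E_\zeta$ at $\lambda_{2i-1}$ and $\lambda_{2i}$, understood as a derivative if they coincide.

Consider $G=\sum_{i=-2b}^{2L-1}w_ig_{\mu_i}$. Apart from two terms at each end, its exponential terms group into the differences $w_iE_{\mu_i}-w_{i-2}E_{2\mu_{i-2}}$. These vanish unless $1\le i\le J/2$, so

$$G=\sum_{i=1}^{J/2}\big(x_iE_{\lambda_{2i-1}}+w_iy_i\ell_i\Delta_i\big)+h^{\rm s}+h^{\rm f}+\alpha+\beta\tau .\tag{A.3}$$

Here $\alpha$ and $\beta$ are continuous functions of $(x,y)$ and, with $\delta=\ell_{-2b}=2^{-b}\ell_0$,

$$h^{\rm s}(\tau)=\sum_{r\ge3}\frac{(-\tau)^r}{r!}\big(\delta^{r-2}-(\sqrt2\,\delta)^{r-2}\big),\qquad h^{\rm f}=-\sum_{i=2L-2}^{2L-1}w_iE_{2\mu_i}.$$

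The slow boundary term $h^{\rm s}$ is $E_\delta-E_{\sqrt2\delta}$ without its affine Taylor part. Its quadratic term cancels because the two chains have opposite signs.

We remove $\alpha+\beta\tau$ with two further components. Let $a',a''$ solve

$$a'+a''=4\alpha/3,\qquad a'\sinh\kappa+a''\sinh2\kappa=-2\beta .$$

They are continuous in $(x,y)$ and remain bounded on $\mathcal B$ as $\kappa\to\infty$. By (A.3),

$$\tilde G:=G+\kappa^2a'g_\kappa+4\kappa^2a''g_{2\kappa}=\sum_{i=1}^{J/2}\big(x_iE_{\lambda_{2i-1}}+w_iy_i\ell_i\Delta_i\big)+h,\tag{A.4}$$

where $h=h^{\rm s}+h^{\rm f}+h^{\rm a}$ and

$$h^{\rm a}(\tau)=a'\big(e^{-\kappa\tau}-\tfrac14e^{-2\kappa\tau}\big)+a''\big(e^{-2\kappa\tau}-\tfrac14e^{-4\kappa\tau}\big).$$

*Step 2: the boundary terms.* We show that $L$ and $\kappa$ can be chosen so that, uniformly on $\mathcal B$,

$$\max_{[\tau_J,\tau_k]}|h_k|\le C\delta\lambda_k^{-3}\qquad(1\le k\le J).\tag{A.5}$$

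For $h^{\rm s}$, let $s_k=\sum_{l>k}1/\lambda_l$. The coefficients of $\prod_{l>k}(1+D/\lambda_l)$ are nonnegative and are dominated by those of $e^{s_kD}$. For $\tau\ge0$, this operator therefore maps $\tau^r$ to a value between $0$ and $(\tau+s_k)^r$. By (A.2), $T=\tau_k+s_k$ satisfies $T\le C/\lambda_k$ and $\delta T\le C$. On $[0,\tau_k]$ we obtain

$$|h^{\rm s}_k|\le\sum_{r\ge3}\frac{T^r(\sqrt2\,\delta)^{r-2}}{r!}\le C\delta\lambda_k^{-3}.$$

For $h^{\rm f}$, let $\Lambda=2^L\ell_0$. Both rates in $h^{\rm f}$ lie in $[\Lambda/2,2\Lambda]$, while $\ell_0\le\lambda_l\le\Lambda$ for all $l$. Each factor $1+D/\lambda_l$ thus multiplies each of the two exponentials by a number of modulus at most $2^{L+1}$. Since $\Lambda n_1=2^{L-H-2}$, for $\tau\ge\tau_J=n_1$ we have

$$|h^{\rm f}_k(\tau)|\le9\,\Lambda^{-2}\,2^{(L+1)J}\exp\big(-2^{L-H-3}\big).$$

On the other hand, $\delta\lambda_k^{-3}\ge2^{-b-L}\Lambda^{-2}$. Hence $|h^{\rm f}_k|\le\delta\lambda_k^{-3}$ as soon as

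$$2^{L-H-3}\ge(L+1)J+b+L+4 .$$

Take

$$L=\lceil H+2\log_2(H+2)\rceil+c\tag{A.6}$$

with a positive integer $c$. The left side of the preceding inequality is at least $2^{c-3}(H+2)^2$. By (A.1), the right side is at most $C(b+c)(H+2)^2$. The inequality therefore holds for some $c$ depending only on $b$.

Finally, $h^{\rm a}$ and each of its derivatives tend to zero as $\kappa\to\infty$, uniformly on $\mathcal B$ and for $\tau\ge n_1$. We fix $\kappa>2\Lambda$ so large that $|h_k^{\rm a}|\le\delta\lambda_k^{-3}$ there for all $k$. This proves (A.5).

*Step 3: interpolation of the boundary terms.* Let $f$ be the interpolant of $h$ given by Lemma A.3. By (A.2) and (A.5),

$$|f_k(0)|\le C\delta\lambda_k^{-3}\sum_{l\le k}2^{-(k-l)/4}\le C\delta\lambda_k^{-3}.\tag{A.7}$$

The relations $f_k'=\lambda_k(f_{k-1}-f_k)$ and $f_0=0$ show that the Laplace transform of $f$ is

$$\hat f(z)=\sum_{k=1}^J\frac{f_k(0)}{\lambda_k}\prod_{l\ge k}\Big(1+\frac z{\lambda_l}\Big)^{-1}.$$

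Let $\Gamma_i$ be the circle $|\zeta-\ell_i|=\ell_i/8$. It encloses $\lambda_{2i-1}$ and $\lambda_{2i}$ but no other $\lambda_l$, and every $\lambda_l$ is at distance at least $\ell_i/16$ from it. With $P(\zeta)=-\zeta^2\hat f(-\zeta)$, inversion by residues gives

$$f=\sum_{i=1}^{J/2}\frac1{2\pi\mathrm i}\oint_{\Gamma_i}P(\zeta)E_\zeta\,d\zeta=\sum_{i=1}^{J/2}\big(A_iE_{\lambda_{2i-1}}+B_i\Delta_i\big),\tag{A.8}$$

with the real coefficients

$$A_i=\frac1{2\pi\mathrm i}\oint_{\Gamma_i}P(\zeta)\,d\zeta,\qquad B_i=\frac1{2\pi\mathrm i}\oint_{\Gamma_i}(\zeta-\lambda_{2i-1})P(\zeta)\,d\zeta .$$

The second equality in (A.8) holds because $E_\zeta-E_{\lambda_{2i-1}}-(\zeta-\lambda_{2i-1})\Delta_i$ is analytic inside $\Gamma_i$ and divisible by $(\zeta-\lambda_{2i-1})(\zeta-\lambda_{2i})$.

On $\Gamma_i$, the factor $|1-\zeta/\lambda_l|^{-1}$ is at most $1+C\ell_i/\lambda_l$ for $l>2i$, so any product of these factors is at most $C$. For $l\le2i$, the factor is at most $16\lambda_l/\ell_i\le C2^{-(2i-l)/4}$. If $d=2i-k\ge0$, the product over $k\le l\le2i$ is then at most $C^{d+1}2^{-d(d+1)/8}$, which is bounded by an absolute multiple of $2^{-5d/4}$. Consequently,

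$$\prod_{l\ge k}|1-\zeta/\lambda_l|^{-1}\le C\min\{1,(\lambda_k/\ell_i)^5\}\qquad(\zeta\in\Gamma_i).$$

Together with (A.2) and (A.7), this gives on $\Gamma_i$

$$|P(\zeta)|\le C\delta\ell_i^2\sum_k\lambda_k^{-4}\min\{1,(\lambda_k/\ell_i)^5\}\le C\delta\ell_i^{-2}.$$

It follows that

$$|A_i|+|B_i|/\ell_i\le C\delta/\ell_i=C\,2^{-b}\,2^{-i/2}.\tag{A.9}$$

*Step 4: a fixed point.* By Lemma A.3, the map

$$(x,y)\longmapsto\Big((-A_i)_i,\ \big(-B_i/(w_i\ell_i)\big)_i\Big)$$

is continuous on $\mathcal B$. By (A.9), it sends $\mathcal B$ into itself once $b$ is a sufficiently large absolute constant. The constant $c$ in (A.6) is then absolute as well.

Brouwer's theorem provides a fixed point. At this point, (A.4) and (A.8) give $\tilde G=h-f$, which vanishes on $S$.

The combination $\tilde G$ has $b+L$ positive coefficients $w_i$ with even index, $b+L$ negative ones with odd index, and at most two further terms. All its rates are distinct. Its positive and negative parts therefore define two different members of Model A, with the same WV on $S$ and of order at most

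$$b+L+2\le H+2\log_2(H+2)+C.\qquad\square$$

### A.3. Proof of Corollary 3.1

Since $\lfloor2t\rfloor\ge2\lfloor t\rfloor$, a geometric grid satisfies $n_{j+\lceil m\rceil}\ge2n_j$. For $m\le2$, Theorem 2.1(i) and the dimension count give $J(K)=2K+4$. For $m\le3$, deleting every third one of the first $3K+5$ scales leaves $2K+4$ scales satisfying Theorem 2.1(i). The remaining upper bounds follow from Theorem 2.1(ii).

For the lower bounds, let $m>2$ and $m'=\min\{m,4\}$. As $n_j/n_1\le2^{1+(j-1)/m}$, the first $J$ scales have $H\le J/m'+1$. For the complete grid, put $m'=4$. The inequality $\log_2j\le2+(j-1)/4$ then gives $H\le J/m'+2$. If the first $J\le4K+5$ scales identify Model A, Theorem 2.2 forces

$$K<H+2\log_2(H+2)+C_0\le J/m'+C\log K .\qquad\square$$

### A.4. Proof of Proposition 3.1

(i) On the even integers, the difference between the functions $4n^2\nu(n)$ of two models agrees with an element of $\mathcal V_{4K}$, whose rates are of the form $-\log|\rho|$ and $-2\log|\rho|$. The same is true on the odd integers, with another element. By Lemma A.1, both elements are zero, so the difference vanishes for all $n\ge1$.

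Its exponential part is $\sum_\rho d_\rho(4\rho^n-\rho^{2n})$, where $d_\rho$ is the difference of the coefficients $a_i$ at $\rho$. Suppose that some $d_\rho$ is nonzero, and take such a $\rho$ of largest modulus. It is not the square of another such root, so the term $4d_\rho\rho^n$ cannot cancel. Hence all $d_\rho$ vanish, and the polynomial part determines the remaining parameters.

(ii) Let $u_\rho(n)=4\rho^n-\rho^{2n}$. The sequence $u_\rho-u_{-\rho}$ vanishes at even $n$, and the sequence $4u_\rho+4u_{-\rho}+u_{\rho^2}-u_{-\rho^2}$ vanishes at odd $n$. Take the appropriate sequence for $q+3$ distinct values of $\rho\in(1/4,1/2)$, so that all the roots involved are distinct.

Impose on a linear combination of these sequences that it vanish at the remaining scales, of which there are at most $q$, and that the two coefficients of the associated affine part of (2.2) vanish. These are at most $q+2$ linear conditions, so there is a nontrivial solution $\sum_\rho d_\rho u_\rho$ with at most $4(q+3)$ terms.

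Assign each root with $\rho\,d_\rho>0$ to a first model, with $a=d_\rho$, and each root with $\rho\,d_\rho<0$ to a second model, with $a=-d_\rho$. The two models are different and have the same WV on the given set. □
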